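# On Low-Rank Convexifications for Nonconvex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The D.C. underestimators of a quadratic function on a polytope convexify pieces of rank one, and Anstreicher showed that they are dominated by semidefinite and RLT constraints, which have rank at most two. We ask how much can be gained by allowing rank $k$. Gaps are measured relative to the range of the objective, in the worst case over $n$-dimensional polytopes with any number of facets. We prove that D.C. underestimators built on $k$-dimensional projections achieve a gap of $O(\sqrt n+(n/k)\log n)$. We then prove that for $k\le n/3$ a gap of $\Omega(\sqrt n+n/k)$ remains even when every valid quadratic inequality of rank at most $k$ is imposed. The worst-case gap of both methods is therefore $\Theta(\sqrt n)$ throughout the range $\sqrt n\log n\le k\le n/3$. For concave objectives there is no such plateau, and the worst-case gap lies between $n/k-1$ and $n/k$.

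**Keywords:** Nonconvex quadratic programming, convex envelope, D.C. decomposition, semidefinite programming, random polytope

## 1 Introduction

Our subject is the strength of convex relaxations of the problem

$$\text{(QP)}\qquad z^*=\min\{f(x)=x^TQx+c^Tx \,:\, x\in\mathcal F\},$$

where $Q$ is symmetric and $\mathcal F\subset\Re^n$ is a full-dimensional polytope with any number of facets. Everything below is invariant under translation, so we may center examples at the origin. Let $\omega=\max_{\mathcal F}f-z^*$, and assume that $\omega>0$. Using the normalization of [19], we call $(z^*-z)/\omega$ the *relative gap* of a lower bound $z$.

Anstreicher [1] showed that the convex envelopes of all quadratics on $\mathcal F$ are determined by the set

$$\mathcal C=\mathrm{Co}\{Y(x,xx^T):x\in\mathcal F\},\qquad Y(x,X)=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}.$$

He also showed that the doubly nonnegative (DNN) relaxation of $\mathcal C$, consisting of semidefiniteness and the constraints of the reformulation-linearization technique (RLT), dominates the D.C. underestimators of [20]. Both sides of this comparison use quadratics of very low rank. A D.C. underestimator convexifies concave terms on one-dimensional projections of $\mathcal F$, and an RLT constraint has rank at most two.

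Many strengthenings raise the rank or exploit it more fully. Examples are envelopes and cuts on two-dimensional projections [10, 13, 16], exact hulls in dimension at most three [2], and the triangle inequalities and their extensions [1, 3]. This paper determines, up to one logarithm, how far this approach can go when the rank is at most $n/3$.

Section 2 defines two hierarchies indexed by the rank $k$. The weaker uses D.C. underestimators on $k$-dimensional projections, and the stronger imposes all valid inequalities of rank at most $k$. For concave $f$ both have a worst-case relative gap of about $n/k$. In Section 3 we show that for general $f$ the weaker hierarchy has relative gap $O(\sqrt n+(n/k)\log n)$. Section 4 contains the main result: there are bilinear instances on which the stronger hierarchy has relative gap $\Omega(\sqrt n)$ even for $k=n/3$. Raising the rank from $\sqrt n\log n$ to $n/3$ therefore improves the worst case by only a constant factor. Section 5 collects the consequences and states what remains open.

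We know of no earlier analysis of these gaps as functions of $k$. The closest result in optimization is that of Nemirovski, Roos and Terlaky [14], which gives a gap of $O(\log m)$ at $k=1$ for quadratic forms on origin-symmetric polytopes with $m$ facets. The factor $\sqrt n$ in [4] concerns a different comparison, between McCormick and exact envelopes on a box.

Our methods come from the geometry of normed spaces. The connection between D.C. decompositions and factorization through Hilbert space is developed in [11]. The upper bound uses Pisier's estimate of the $K$-convexity constant [15]. The lower bound uses random polytopes of the kind with which Gluskin [8] and Szarek [17] solved the finite-dimensional basis problem. Bounded operators on the corresponding spaces are known to be close to multiples of the identity [12, 18]. We need a form of this phenomenon that is strong enough to construct distributions with exactly prescribed second moments, and we prove it in full.

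**Notation** We write $|v|$ for the Euclidean norm and $A\bullet B=\mathrm{tr}(A^TB)$. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, and $\|A\|$, $\|A\|_F$, $\|A\|_*$ are its spectral, Frobenius and nuclear norms. The sum of the absolute values of the entries of a vector or matrix is $|\cdot|_1$. A *projector* is an orthogonal projection matrix. Gaussian vectors and matrices have independent standard normal entries unless a covariance is specified. The symbols $\kappa_0,\kappa_1,\dots$ denote positive absolute constants.

## 2 Two hierarchies of relaxations

Fix $1\le k\le n$. For an $n\times k$ matrix $V$, let $\phi_V$ be the convex lower envelope of $w\mapsto-|w|^2$ on $V^T\mathcal F$, and put

$$\Delta_V(x)=-|V^Tx|^2-\phi_V(V^Tx).$$

Expressing the envelope as a minimum over convex combinations gives

$$\Delta_V(x)=\max\ \mathbb E\,|V^T(y-\mathbb Ey)|^2, \tag{1}$$

where the maximum is over finitely supported random points $y\in\mathcal F$ with $V^T\mathbb Ey=V^Tx$.

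A *D.C. underestimator of order $k$* is a function

$$\underline f(x)=f(x)-\sum_j\Delta_{V_j}(x),\qquad\text{where}\quad Q+\sum_jV_jV_j^T\succeq0,$$

and the $V_j$ are any finite number of $n\times k$ matrices. Such a function is convex and at most $f$ on $\mathcal F$. For $k=1$ we have $\Delta_v(x)=(v^Tx-l)(u-v^Tx)$, where $[l,u]=v^T\mathcal F$, which recovers the underestimators of [1, Section 4]. Let $z_k^{\rm DC}$ be the supremum of $\min_{\mathcal F}\underline f$ over all D.C. underestimators of order $k$.

For the second hierarchy, define the *rank* of an inequality $x^TQ'x+c'^Tx\ge\delta$ to be the rank of $Q'$. Let $\mathcal C_k$ be the set of matrices $Y(x,X)$ that satisfy $Q'\bullet X+c'^Tx\ge\delta$ for every inequality of rank at most $k$ that is valid on $\mathcal F$, and let

$$z_k=\min\{Q\bullet X+c^Tx:Y(x,X)\in\mathcal C_k\}.$$

Then $\mathcal C_n=\mathcal C$. The constraints of $\mathcal C_k$ include the exact envelope of every quadratic of rank at most $k$, definite or not, and the exact hull for every $k$-dimensional projection of $\mathcal F$. We will use the following immediate consequence of the definition.

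> $(*)$ If for every symmetric $Q'$ of rank at most $k$ there is an $X'$ with $Y(x,X')\in\mathcal C$ and $Q'\bullet X'=Q'\bullet X$, then $Y(x,X)\in\mathcal C_k$.

The argument of [1, Theorem 3] extends to compare the two hierarchies.

**Theorem 1.** *If $\underline f$ is a D.C. underestimator of order $k$ and $Y(x,X)\in\mathcal C_k$, then $\underline f(x)\le Q\bullet X+c^Tx$. Consequently $z_k^{\rm DC}\le z_k\le z^*$.*

*Proof.* Valid inequalities of rank zero and one give $x\in\mathcal F$ and $X\succeq xx^T$. Each affine minorant of $-|w|^2$ on $V^T\mathcal F$ gives a valid inequality of rank at most $k$, so $-VV^T\bullet X\ge\phi_V(V^Tx)$. Therefore

$$Q\bullet X\ \ge\ x^T\Big(Q+\sum_jV_jV_j^T\Big)x+\sum_j\phi_{V_j}(V_j^Tx)=\underline f(x)-c^Tx.\qquad\square$$

By [1, Theorem 4], the DNN bound satisfies $z_1^{\rm DC}\le z_{\rm DNN}$, and clearly $z_{\rm DNN}\le z_2$. The first inequality does not extend to order two. On $[0,1]^3$ the function $f(x)=-\sum_{i<j}(x_i-x_j)^2$ is concave of rank two, so $z_2^{\rm DC}=z^*=-2$. The point with $x_i=X_{ii}=\frac12$ and $X_{ij}=\frac18$ for $i\ne j$ shows that $z_{\rm DNN}\le-\frac94$.

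For concave objectives, both hierarchies improve steadily with $k$.

**Theorem 2.** *If $f$ is concave, then $z_k^{\rm DC}$ has relative gap at most $n/k$. There are concave instances on which the relative gap of $z_k$ exceeds any given number smaller than $n/k-1$.*

*Proof.* Write $-Q=\sum_{i=1}^nv_iv_i^T$. For $j=1,\dots,n$, let $V_j=k^{-1/2}(v_j,\dots,v_{j+k-1})$, with indices taken modulo $n$. Then $\sum_jV_jV_j^T=-Q$ and $V_jV_j^T\preceq-Q/k$. For the random point $y$ attaining (1),

$$\Delta_{V_j}(x)\le\frac{f(\mathbb Ey)-\mathbb Ef(y)}{k}\le\frac\omega k .$$

Summing over $j$ proves the first claim.

For the second, let $f(x)=-|x|^2$, and let $\mathcal F$ lie between the balls of radius $1$ and $1+\epsilon$ about the origin. Given $Q'$ of rank at most $k$, choose $k$ orthonormal vectors whose span contains its range. The uniform distribution on these vectors and their negatives has mean zero and a second moment matrix $X'$ with $Q'\bullet X'=Q'\bullet I/k$. By $(*)$, $Y(0,I/k)\in\mathcal C_k$. Thus $z_k\le-n/k$, while $\omega=-z^*\le(1+\epsilon)^2$. $\square$

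## 3 An upper bound for D.C. underestimators

For indefinite objectives we use two results on Gaussian vectors $\xi\in\Re^n$. The first is the Chevet–Gordon inequality [9]: if $\mathcal T\subset\Re^n$ is compact and $G$ is an $n\times k$ Gaussian matrix, then

$$\mathbb E\max_{t\in\mathcal T}|G^Tt|\le\mathbb E\max_{t\in\mathcal T}t^T\xi+\sqrt k\,\max_{t\in\mathcal T}|t|. \tag{2}$$

The second is Pisier's inequality [15, Theorem 2.5], combined with John's theorem. Let $\mathcal D\subset\Re^n$ be an origin-symmetric convex body, with norm $\|\cdot\|_{\mathcal D}$. If $a:\Re^n\to\mathcal D$ is measurable and $H=\mathbb E\,a(\xi)\xi^T$, then

$$\mathbb E\|H\xi\|_{\mathcal D}\le\kappa_0\log(2n). \tag{3}$$

**Lemma 1.** *Let $\mathcal D\subset\Re^n$ be an origin-symmetric convex body such that $\|V\|_F\le\max_{u\in\mathcal D}|V^Tu|$ for every $n\times k$ matrix $V$. If $Q$ is symmetric and $|u^TQv|\le1$ for all $u,v\in\mathcal D$, then*

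$$|\mathrm{tr}\,Q|\le\kappa_1\Big(\sqrt n+\frac nk\log(2n)\Big).$$

*Proof.* Matrices $V$ with one nonzero column show that $\mathcal D$ contains the Euclidean unit ball.

Let $\mathcal H$ be the closure of the convex set of matrices $H$ occurring in (3), and let $\mathcal N=\mathrm{Co}\{uz^T:u\in\mathcal D,\ |z|\le1\}$. The support functions of these sets at an $n\times n$ matrix $S$ are

$$\psi(S)=\mathbb E\max_{u\in\mathcal D}u^TS\xi,\qquad r(S)=\max_{u\in\mathcal D}|S^Tu|.$$

Apply the hypothesis to $V=SG$, take expectations, and use (2) with $\mathcal T=S^T\mathcal D$. Since $\mathbb E\|SG\|_F\ge\sqrt{2k/\pi}\,\|S\|_F$, we obtain

$$\|S\|_F\le2\big(\psi(S)/\sqrt k+r(S)\big).$$

Hence the Frobenius unit ball is contained in $2(\mathcal H/\sqrt k+\mathcal N)$.

Let $P$ be a projector of rank $j\ge1$. We can then write

$$P=2\sqrt{j/k}\,H+2\sqrt j\,\sum_i\lambda_iu_iz_i^T,$$

where $H\in\mathcal H$, $u_i\in\mathcal D$, $|z_i|\le1$, and the $\lambda_i$ are convex weights. The matrix $\sum_i\lambda_iPz_iz_i^TP$ has trace at most one. Let $P_1$ project onto the span of its eigenvectors in the range of $P$ with eigenvalue at most $2/j$. The rank of $P_1$ exceeds $j/2$. Multiplying on the right by $P_1$ gives $P_1=H_1+N_1$, where

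$$H_1=2\sqrt{j/k}\,HP_1,\qquad N_1=2\sqrt j\,\sum_i\lambda_iu_iz_i^TP_1 .$$

For $|z|\le1$ we have $\|P_1z\|_{\mathcal D}\le1$ and, by the Cauchy–Schwarz inequality,

$$\|N_1z\|_{\mathcal D}\le2\sqrt j\,\Big(\sum_i\lambda_i(z_i^TP_1z)^2\Big)^{1/2}\le2\sqrt2<3 .$$

Because $Q$ is symmetric,

$$Q\bullet P_1=H_1\bullet QH_1+N_1\bullet Q(2P_1-N_1).$$

The second term equals $2\sqrt j\sum_i\lambda_iu_i^TQ(2P_1-N_1)P_1z_i$, so its absolute value is at most $10\sqrt j$. For the first term, if $H=\mathbb E\,a(\xi)\xi^T$ then

$$|HP_1\bullet QHP_1|=|\mathbb E\,a(\xi)^TQHP_1\xi|\le\mathbb E\|HP_1\xi\|_{\mathcal D}\le\mathbb E\|H\xi\|_{\mathcal D}\le\kappa_0\log(2n),$$

by Jensen's inequality and (3). This bound extends to all of $\mathcal H$ by continuity. Thus

$$|Q\bullet P_1|\le4\kappa_0(j/k)\log(2n)+10\sqrt j .$$

Start with $P=I$, and repeatedly replace $P$ by $P-P_1$ until it is zero. The rank is at least halved at each step, so summing two geometric series proves the lemma. $\square$

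**Theorem 3.** *For every instance of QP and every $1\le k\le n$, there is a D.C. underestimator $\underline f$ of order $k$ such that*

$$0\le f(x)-\underline f(x)\le8\kappa_1\Big(\sqrt n+\frac nk\log(2n)\Big)\omega\qquad\text{for all }x\in\mathcal F.$$

*Proof.* Call the right-hand side $\theta$, and let $\mathcal D=\mathcal F-\mathcal F$. If $u=y-y'$ with $y,y'\in\mathcal F$, then

$$|u^TQu|=2\,\big|f(y)+f(y')-2f\big(\tfrac{y+y'}2\big)\big|\le4\omega.$$

Polarization gives $|u^TQv|\le8\omega$ for $u,v\in\mathcal D$. Define the compact convex set

$$\mathcal B=\mathrm{Co}\{VV^T:V\in\Re^{n\times k},\ \max_{u\in\mathcal D}|V^Tu|\le1\}.$$

Suppose that $\Sigma\succ0$ and $\max_{B\in\mathcal B}B\bullet\Sigma=1$. Then Lemma 1 applies to the body $\Sigma^{-1/2}\mathcal D$ and the matrix $\Sigma^{1/2}Q\Sigma^{1/2}/(8\omega)$, and gives $Q\bullet\Sigma\ge-\theta$. By homogeneity and continuity,

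$$\max_{B\in\mathcal B}\,(Q+\theta B)\bullet\Sigma\ge0\qquad\text{for all }\Sigma\succeq0.$$

The minimax theorem, applied on $\{\Sigma\succeq0:\mathrm{tr}\,\Sigma=1\}$, now yields $B\in\mathcal B$ with $Q+\theta B\succeq0$. Write $\theta B=\sum_jV_jV_j^T$ with $\sum_j\max_{u\in\mathcal D}|V_j^Tu|^2\le\theta$. In (1) we have $y-\mathbb Ey\in\mathcal D$, so $\sum_j\Delta_{V_j}(x)\le\theta$. $\square$

A simple example, in the spirit of [11], shows that D.C. underestimators need the term $\sqrt n$ even when $k=n$. Let $n=2d$ and $x=(w,y)$, and minimize $-w^Ty$ subject to $|w|_1\le1$ and $y\in[-1,1]^d$. Then $z^*=-1$ and $\omega=2$. Put

$$X_0=\begin{pmatrix}I/d&0\\0&I\end{pmatrix},\qquad X_1=\frac12\begin{pmatrix}I/d&I/\sqrt d\\I/\sqrt d&I\end{pmatrix}.$$

A uniformly random vertex has covariance $X_0$, and $0\preceq X_1\preceq X_0$. By (1), every D.C. underestimator satisfies

$$\underline f(0)\le-\sum_jV_jV_j^T\bullet X_0\le-\sum_jV_jV_j^T\bullet X_1\le Q\bullet X_1=-\sqrt d/2.$$

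This example is easy for the stronger hierarchy. The inequalities $\sum_{i\in S}w_iy_i\le1$ are valid and have rank $2|S|$, so $z_k$ has relative gap $O(n/k)$ for $k\ge2$. To obtain a lower bound for $\mathcal C_k$ we need a polytope on which $w^Ty$ has no useful splitting.

## 4 A lower bound for all low-rank inequalities

Let $d$ be large and $N=400d$. Given a $d\times N$ matrix $G$ of rank $d$ with columns $g_j$, let $U=G/\sqrt N$ have columns $u_j$, and define

$$\mathcal A=\mathrm{Co}\{\pm g_1,\dots,\pm g_N\},\qquad\mathcal K=\{y\in\Re^d:|u_j^Ty|\le1,\ j=1,\dots,N\}.$$

On $\mathcal A\times\mathcal K$ we have $|w^Ty|\le\sqrt N$, so the matrix $\mathbb E\,wy^T$ has trace $O(\sqrt d)$ for every distribution on this polytope. We will choose $G$ so that every matrix of trace zero and small constant norm occurs as $\mathbb E\,wy^T$, with all other first and second moments held fixed. An inequality of low rank cannot distinguish a multiple of the identity from all of these matrices.

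We use three standard Gaussian estimates.

1. A 1-Lipschitz function of a Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [5, Theorem 5.6].
2. A Lipschitz function $\varphi$ of a Gaussian vector satisfies the Poincaré inequality $\mathrm{Var}\,\varphi\le\mathbb E|\nabla\varphi|^2$ [5, Theorem 3.20].
3. A $p\times q$ Gaussian matrix with $p\le q$ has $\mathbb Es_1\le\sqrt q+\sqrt p$ and $\mathbb Es_p\ge\sqrt q-\sqrt p$ [7, Theorem II.13].

To state the properties required of $G$, let $\mathcal Z_l$ be the set of $N\times N$ matrices whose rows can be written as $\tau_jh_j^T$, $j=1,\dots,N$, with

$$\tau_j\in\Big\{\frac N{100i}:i=1,\dots,N^2\Big\},\qquad h_j\in\mathbb Z^N,\qquad\sum_{j=1}^N\Big(\frac{|h_j|_1}N\Big)^{2/3}\le\frac l{700}.$$

For a projector $P$ on $\Re^d$ and a matrix $\bar Z\in\mathcal Z_l$, let $\Pi(\bar Z)$ be the projector on $\Re^N$ onto the span of the rows of $(I-P)G$ and $(I-P)G\bar Z$. Its rank is at most $2d$. Call $P$ *good* if

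$$\|WPG\,\Pi(\bar Z)\|_F\le0.4\sqrt{lN} \tag{4}$$

for all $1\le l\le d$, all $\bar Z\in\mathcal Z_l$, and all $l\times d$ matrices $W$ with orthonormal rows.

By a *random projector* we mean $\sum_i\epsilon_io_io_i^T$, where $(o_i)$ is a uniformly random orthonormal basis of $\Re^d$ and the $\epsilon_i$ are independent and uniform on $\{0,1\}$.

**Lemma 2.** *There is an absolute constant $\nu>0$ such that, for every sufficiently large $d$, some $G$ has the following properties.*

*(a) All $d$ singular values of $U$ lie in $[0.9,1.1]$.*

*(b) Every submatrix formed from at most $\nu N$ columns of $U$ has full column rank and least singular value at least $1/40$.*

*(c) A random projector is good with probability at least $15/16$.*

*Proof.* Let $G$ be Gaussian. We show that each property holds with probability tending to one. For (a) this follows from estimates 1 and 3.

For (b), choose $\nu$ so small that $\nu N\le d/16$ and $(e/\nu)^{\nu N}\le e^{d/64}$. A fixed set of $\lfloor\nu N\rfloor$ columns of $G$ has least singular value below $\sqrt d/2=\sqrt N/40$ with probability at most $e^{-d/32}$. A union bound applies.

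For (c) we first count $\mathcal Z_l$. For $0<\eta<1$,

$$\sum_{h\in\mathbb Z^N}\eta^{|h|_1}=\Big(\frac{1+\eta}{1-\eta}\Big)^N.$$

Taking $\eta=t/(1+t)$ shows that the number of $h$ with $|h|_1=tN>0$ is at most

$$(1+1/t)^{tN}(1+2t)^N\le\exp(6Nt^{2/3}).$$

Here we used $\log(1+s)\le s^p/p$ with $p=\frac13$ and $p=\frac23$. Give a row $\tau h^T$ the weight $\exp(-7N(|h|_1/N)^{2/3})$, counting the zero row once. The product of the row weights of a member of $\mathcal Z_l$ is at least $e^{-lN/100}$. Hence, for large $N$,

$$|\mathcal Z_l|\,e^{-lN/100}\le\Big(1+N^2\sum_{b\ge1}e^{-N^{1/3}b^{2/3}}\Big)^N\le e .$$

Now fix $P$, $l$ and $\bar Z$, and condition on $(I-P)G$. This determines $\Pi(\bar Z)$ and leaves the distribution of $PG$ unchanged. (This conditioning device is standard for random normed spaces; see [12].) The maximum over $W$ of the left side of (4) is a 1-Lipschitz function of $PG$, with mean at most

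$$\sqrt l\,(\sqrt d+\sqrt{2d})\le0.2\sqrt{lN}.$$

It therefore exceeds $0.4\sqrt{lN}$ with probability at most $e^{-lN/50}$. So a fixed $P$ fails to be good with probability at most $\sum_{l\ge1}e^{1-lN/100}$, which tends to zero. Fubini's theorem and Markov's inequality give (c). $\square$

From now on $G$ is fixed as in Lemma 2. The next lemma is the main step. Its rounding argument is a variant of Maurey's empirical method; see [6].

**Lemma 3.** *There is an absolute constant $\alpha>0$ such that the following holds for large $d$. For every $d\times d$ matrix $S$ with $\mathrm{tr}\,S=0$ and $\|S\|\le1$, there is a $d\times N$ matrix $M$ with columns in $\mathcal K$ such that $\|M\|\le\sqrt N$ and $MG^T/N=\alpha S$.*

*Proof.* Let $\chi$ be the support function of the compact convex set

$$\{MG^T/N:\ \text{the columns of }M\text{ lie in }\mathcal K,\ \|M\|\le\sqrt N\}.$$

For a $d\times d$ matrix $T$, let $T_0=T-(\mathrm{tr}\,T/d)I$. Since $S\bullet T=S\bullet T_0\le\|T_0\|_*$, it suffices to prove that

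$$\alpha\|T_0\|_*\le\chi(T)\qquad\text{for all }T. \tag{5}$$

The problem defining $N\chi(T)$ maximizes $M\bullet TG$, and $M=0$ is strictly feasible. By duality there are an $N\times N$ matrix $Z$ and a $d\times N$ matrix $R$ with

$$TG=UZ+R,\qquad N\chi(T)=|Z|_1+\sqrt N\,\|R\|_*.$$

Put $\rho_j=N^{-1}\sum_i|Z_{ji}|$ and $\sigma_l=s_l(R)/\sqrt N$, so that $\chi(T)=\sum_j\rho_j+\sum_l\sigma_l$. Let $\rho_1^*\ge\rho_2^*\ge\cdots$ be the decreasing rearrangement of $\rho$, extended by zeros, and define

$$t_l=\Big(\frac1l\sum_{j\ge l}(\rho^*_j)^{4/3}\Big)^{3/4}.$$

*Step 1: a bound on each singular value.* Let $P$ be good, and put $T'=(I-P)TP$. We claim that

$$s_{3l-2}(T')\le10^4(t_l+\sigma_l)\qquad\text{whenever }1\le3l-2\le d. \tag{6}$$

Suppose not. After scaling $T$, $Z$ and $R$, we have $s_{3l-2}(T')=1$ and $t_l+\sigma_l<10^{-4}$.

Let $J$ index the $l-1$ largest values of $\rho_j$, and let $r_1,\dots,r_{l-1}$ be leading left singular vectors of $R$. Let $\Theta$ project onto the orthogonal complement of the vectors $(I-P)u_j$, $j\in J$, and $(I-P)r_i$, $i<l$. Since $I-\Theta$ has rank at most $2l-2$, we have $s_l(\Theta T')\ge1$. The singular value decomposition gives an $l\times d$ matrix $V_0$ with $\|V_0\|\le1$ such that $W=V_0\Theta T'$ has orthonormal rows. With $V=V_0\Theta(I-P)$ we obtain

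$$VTP=W=WP,\qquad V=V(I-P),\qquad Vu_j=0\ \ (j\in J),\qquad\|VR\|_F\le\sigma_l\sqrt{lN}.$$

In particular,

$$WG=VUZ+VR-VT(I-P)G. \tag{7}$$

We now round $Z$ to a matrix $\bar Z$. Set the rows indexed by $J$ to zero. For $j\notin J$, let $\bar\rho_j$ be the least positive multiple of $1/N$ that is at least $\rho_j$, and put $\tau_j=1/(100\bar\rho_j)$. Since $\rho_j\le l^{3/4}t_l\le N$, this value of $\tau_j$ is permitted in $\mathcal Z_l$. Independently round each $Z_{ji}/\tau_j$ to an adjacent integer $h_{ji}$, preserving its mean, and let $\bar Z_{ji}=\tau_jh_{ji}$. Then

$$\mathbb E|h_{ji}|=|Z_{ji}|/\tau_j,\qquad\mathrm{Var}\,\bar Z_{ji}\le\tau_j|Z_{ji}|.$$

The rows in $J$ do not contribute to $VUZ$. Using Lemma 2(a),

$$\mathbb E\|VU(Z-\bar Z)\|_F^2\le\sum_{j\notin J}|Vu_j|^2\tau_jN\rho_j\le\frac N{100}\|VU\|_F^2\le0.0121\,lN.$$

For large $N$ we also have

$$\Big(\sum_{j\notin J}\bar\rho_j^{4/3}\Big)^{3/4}\le l^{3/4}t_l+N^{-1/4}\le2\cdot10^{-4}\,l^{3/4},$$

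so Jensen's inequality gives

$$\mathbb E\sum_j\Big(\frac{|h_j|_1}N\Big)^{2/3}\le\sum_{j\notin J}(100\bar\rho_j^2)^{2/3}\le\frac l{2100}.$$

By Markov's inequality, each of the events $\bar Z\in\mathcal Z_l$ and $\|VU(Z-\bar Z)\|_F\le0.2\sqrt{lN}$ has probability at least $2/3$. Fix an outcome in both, and write $\Pi=\Pi(\bar Z)$.

The rows of $VU\bar Z-VT(I-P)G$ lie in the range of $\Pi$. By (7),

$$\|WG(I-\Pi)\|_F\le\|VU(Z-\bar Z)\|_F+\|VR\|_F\le0.3\sqrt{lN}.$$

Together with (4), this gives $\|WG\|_F\le0.7\sqrt{lN}$. But Lemma 2(a) gives $\|WG\|_F\ge0.9\sqrt{lN}$. This contradiction proves (6).

*Step 2: summation.* For $2^p\le l<2^{p+1}$, monotonicity of $\rho^*$ and subadditivity of $s\mapsto s^{3/4}$ give $t_l\le\sum_{q\ge p}2^{3(q-p)/4}\rho^*_{2^q}$. This yields a case of Stechkin's inequality,

$$\sum_lt_l\le\sum_{q\ge0}2^q\rho^*_{2^q}\sum_{p\le q}2^{-(q-p)/4}\le13\sum_j\rho_j.$$

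Since $\|T'\|_*\le3\sum_ls_{3l-2}(T')$, it follows from (6) that

$$\|(I-P)TP\|_*\le\kappa_2\,\chi(T)\qquad\text{for every good }P. \tag{8}$$

*Step 3: averaging.* Let $P$ be a random projector, and note that $(I-P)TP=(I-P)T_0P$. A uniformly random unit vector $o$ satisfies $\mathbb E\,(o^TT_0o)oo^T=(T_0+T_0^T)/(d(d+2))$. Therefore

$$\mathbb E\,(I-P)T_0P=\frac14\Big(T_0-\frac{T_0+T_0^T}{d+2}\Big),$$

and for $d\ge2$ the nuclear norm of this matrix is at least $\|T_0\|_*/8$. Use (8) for good $P$, and $\|(I-P)T_0P\|_*\le\|T_0\|_*$ for the others. By Lemma 2(c),

$$\tfrac18\|T_0\|_*\le\kappa_2\,\chi(T)+\tfrac1{16}\|T_0\|_*.$$

This is (5), with $\alpha=1/(16\kappa_2)$. $\square$

Lemma 3 controls $\mathbb E\,wy^T$, but the resulting matrix $\mathbb E\,yy^T$ depends on $S$. The next lemma allows us to remove this dependence.

**Lemma 4.** *There is an absolute constant $0<\beta\le1$ such that $\beta^2\Sigma\in\mathrm{Co}\{yy^T:y\in\mathcal K\}$ whenever $\frac34I\preceq\Sigma\preceq I$.*

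*Proof.* Call the convex hull $\mathcal S$. We first show that if $0\prec\Sigma'\preceq2I$, then $\mathcal S$ contains a matrix within $\beta^2/2$ of $\beta^2\Sigma'$ in spectral norm.

Let $\xi$ be centered Gaussian with covariance $\beta^2\Sigma'$. Let $y$ be the nearest point of $\mathcal K$ to $\xi$, and let $J=\{j:|u_j^Ty|=1\}$. The map $\xi\mapsto y$ is odd and 1-Lipschitz, so the Poincaré inequality gives

$$\Pr(j\in J)\le\mathbb E(u_j^Ty)^2\le2\beta^2|u_j|^2\le3\beta^2.$$

The map $\xi\mapsto\xi-y$ is piecewise affine, and almost everywhere its Jacobian is the projector $P_J$ onto the span of $\{u_j:j\in J\}$. If $|J|\le\nu N$, then Lemma 2(b) gives $P_J\preceq1600\sum_{j\in J}u_ju_j^T$. The event $|J|>\nu N$ has probability at most $3\beta^2/\nu$. For a small enough absolute constant $\beta$, we therefore have

$$\mathbb EP_J\preceq4800\beta^2\,UU^T+(3\beta^2/\nu)I\preceq I/100.$$

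For a unit vector $v$, a second use of the Poincaré inequality gives $\mathbb E(v^T(\xi-y))^2\le2\beta^2/100$. Since $\mathbb E(v^T\xi)^2\le2\beta^2$, it follows that

$$|\mathbb E(v^Ty)^2-\mathbb E(v^T\xi)^2|\le0.42\,\beta^2.$$

Thus $\mathbb E\,yy^T\in\mathcal S$ is the required approximation.

Now let $\frac34I\preceq\Sigma\preceq I$, and let $H$ be any symmetric matrix. Apply the approximation to $\Sigma'=\Sigma+\frac12\mathrm{sign}(H)$, where the sign is taken on eigenvalues. The resulting $B\in\mathcal S$ satisfies

$$H\bullet B\ge\beta^2H\bullet\Sigma'-\tfrac12\beta^2\|H\|_*=H\bullet\beta^2\Sigma.$$

No hyperplane strictly separates $\beta^2\Sigma$ from the compact convex set $\mathcal S$, and the lemma follows. $\square$

**Theorem 4.** *For every sufficiently large $n$ there is an instance of QP with a bilinear objective such that, for every $1\le k<\lfloor n/2\rfloor$,*

$$\frac{z^*-z_k}{\omega}\ \ge\ \kappa_3\,\frac{\lfloor n/2\rfloor-k}{\sqrt n}-\frac12 .$$

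*Proof.* Let $d=\lfloor n/2\rfloor$, $\mathcal F=\mathcal A\times\mathcal K$ and $f(w,y)=-w^Ty$. If $n$ is odd, add a variable ranging over $[-1,1]$ and set it to zero in every distribution below. Symmetry in $w$ gives $\omega=-2z^*\le2\sqrt N$.

For symmetric $S$, define

$$X(S)=\begin{pmatrix}UU^T&\frac{\alpha\beta}4S\\[2pt]\frac{\alpha\beta}4S&\frac{\beta^2}4I\end{pmatrix}.$$

We claim that $Y(0,X(S))\in\mathcal C$ whenever $\mathrm{tr}\,S=0$ and $\|S\|\le1$. Take $M$, with columns $m_i$, from Lemma 3. By Lemma 4 and the symmetry of $\mathcal K$, there is a finitely supported random point $y'\in\mathcal K$ with

$$\mathbb Ey'=0,\qquad\mathbb E\,y'y'^T=\beta^2\Big(I-\frac{MM^T}{4N}\Big).$$

Independently of $y'$ and of each other, choose a uniform index $i\in\{1,\dots,N\}$ and a uniform sign $\epsilon$. Set

$$w=\epsilon g_i\in\mathcal A,\qquad y=\tfrac\beta4\,\epsilon m_i+\tfrac12y'\in\mathcal K .$$

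Both vectors have mean zero, and

$$\mathbb E\,ww^T=UU^T,\qquad\mathbb E\,yw^T=\frac{\beta}{4N}MG^T=\frac{\alpha\beta}4S,\qquad\mathbb E\,yy^T=\frac{\beta^2}4I.$$

This proves the claim.

Now put $t=(d-k)/d$. Let $Q'$ be symmetric of rank at most $k$, and let $T$ be its off-diagonal $d\times d$ block. Since $T$ has rank at most $k$, there is a projector $P$ of rank $d-k$ with $TP=0$. The matrix $S=tI-P$ has trace zero and norm at most one, and $T\bullet S=T\bullet tI$. Hence $Q'\bullet X(S)=Q'\bullet X(tI)$.

By $(*)$, $Y(0,X(tI))\in\mathcal C_k$. It follows that $z_k\le-\alpha\beta(d-k)/4$, and so

$$\frac{z^*-z_k}\omega\ge\frac{\alpha\beta(d-k)}{8\sqrt N}-\frac12 .$$

Since $N\le200n$, the theorem follows. $\square$

## 5 Consequences

Let $\gamma_k(n)$ and $\gamma_k^{\rm DC}(n)$ be the suprema of the relative gaps of $z_k$ and $z_k^{\rm DC}$ over all instances of QP in $n$ variables.

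**Corollary 1.** *For $1\le k\le n/3$,*

$$\kappa_4\Big(\sqrt n+\frac nk\Big)\le\gamma_k(n)\le\gamma_k^{\rm DC}(n)\le\kappa_5\Big(\sqrt n+\frac nk\log n\Big).$$

*In particular, both gaps are $\Theta(\sqrt n)$ for $\sqrt n\log n\le k\le n/3$.*

*Proof.* The last two inequalities follow from Theorems 1 and 3. Theorem 2 gives $\gamma_k(n)\ge n/k-1\ge2n/(3k)$, which also proves the first inequality for bounded $n$. For large $n$, Theorem 4 gives $\gamma_k(n)=\Omega(\sqrt n)$. $\square$

Throughout the range $\sqrt n\log n\le k\le n/3$, the dominance in Theorem 1 is thus worth only a constant factor in the worst case. Theorem 4 also limits any cutting-plane method in the variables $(x,X)$, however many cuts it uses and however they are found.

**Corollary 2.** *On the instances of Theorem 4, a family of valid quadratic inequalities whose linearizations give a relative gap of at most $\gamma$ must contain an inequality of rank at least*

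$$\lfloor n/2\rfloor-(\gamma+\tfrac12)\sqrt n/\kappa_3 .$$

A relative gap of $o(\sqrt n)$ therefore requires rank $(\frac12-o(1))n$. For concave objectives, by contrast, rank $n/\gamma$ suffices for a gap of $\gamma\ge1$.

These results also apply in the presence of quadratic constraints, as in [1]. Theorems 1 and 3 are pointwise statements and hold for each constraint function, while QP is a special case for the purposes of the lower bounds.

Three questions remain open.

1. For $k<\sqrt n\log n$ the bounds in Corollary 1 can differ by a factor of order $\log n$, which enters only through (3). We do not know whether it is necessary.
2. For $n/2\le k<n$ we have not determined the order of $\gamma_k(n)$.
3. Our examples have many facets, and the lower bounds concern relaxations formed from the original $n$ variables. The polytope $\mathcal A\times\mathcal K$ is a projection of one with $O(n)$ facets, but Theorem 4 does not cover relaxations formed in that larger space. By [14], a symmetric example of our kind needs $\exp(\Omega(\sqrt n))$ facets. It would be interesting to know whether a plateau occurs for nonsymmetric polytopes with polynomially many facets.
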